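# ANALYSIS OF DIRECT SEARCHES FOR DIRECTIONALLY LIPSCHITZIAN FUNCTIONS: A MIDPOINT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vicente and Custódio proved that Rockafellar's upper subderivative is nonnegative along a refining direction of a directional direct-search method, and that it agrees there with two simpler generalized derivatives. They assume that the objective is lower semicontinuous at the limit point and directionally Lipschitzian with respect to the direction, that the function values converge to the value at that point, and that the direction is interior to the hypertangent cone to the feasible set. Their proof relies on tangent cones to epigraphs and on convex analysis.

We give a short proof from the definitions. Cutting a feasible step in two bounds one of the derivatives by the average of itself and the upper subderivative, and the theorem follows by cancellation. The direction may now lie anywhere in the hypertangent cone. Under the same semicontinuity and convergence assumptions, nonnegativity extends to every limit of positive multiples of refining directions with respect to which the objective is directionally Lipschitzian.

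**Keywords:** Direct-search methods, directionally Lipschitzian functions, upper subderivatives, lower semicontinuity, refining directions.

**AMS Subject Classification:** 90C56, 90C30, 49J52.

## 1. Introduction

The subject of this paper is the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is nonempty and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ may be discontinuous. A directional direct-search method (DSM) for (1) compares the value of $f$ at the current iterate with its values at finitely many poll points, and shortens the step when none of them is good enough [6, 7]. Its analysis concerns the limit $x_*$ of a subsequence of failed polls with vanishing step sizes. The limits of the normalized feasible poll directions are called refining directions.

For $f$ Lipschitz continuous near $x_*$, Audet and Dennis [3, 4] showed that a Clarke-type derivative is nonnegative along suitable refining directions. To handle discontinuities, Vicente and Custódio [11, 12] used constrained versions of three derivatives of Rockafellar [10]. Let $x\in\Omega$ with $f(x)$ finite, let $y\to_f x$ mean that $y\in\Omega$, $y\to x$, and $f(y)\to f(x)$, and put

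$$q(y,t,u)=\frac{f(y+tu)-f(y)}{t}\qquad(t>0).$$

The three derivatives are

$$f^{\uparrow}(x;v)=\sup_{\epsilon>0}\ \limsup_{y\to_f x,\ t\downarrow0}\ \ \inf_{\substack{u\in B(v;\epsilon)\\ y+tu\in\Omega}} q(y,t,u), \tag{2}$$

$$f^{\circ\circ}(x;v)=\limsup_{\substack{y\to_f x,\ t\downarrow0,\ u\to v\\ y+tu\in\Omega}} q(y,t,u), \tag{3}$$

$$f_R^{\circ}(x;v)=\limsup_{\substack{y\to_f x,\ t\downarrow0\\ y+tv\in\Omega}} q(y,t,v). \tag{4}$$

Here $B(v;\epsilon)$ is the open ball, the choices $y=x$ and $u=v$ are allowed, $\inf\emptyset=+\infty$, and $\sup\emptyset=-\infty$. The first derivative is the *upper subderivative*. One calls $f$ *directionally Lipschitzian* at $x$ with respect to $v$ when $f^{\circ\circ}(x;v)<+\infty$.

The main theorem of Vicente and Custódio [11, Theorem 4.1] states that

$$f^\uparrow(x_*;v)=f^{\circ\circ}(x_*;v)=f_R^\circ(x_*;v)\ \ge\ 0 \tag{5}$$

for a refining direction $v$ interior to the hypertangent cone to $\Omega$ at $x_*$. It assumes that $f$ is lower semicontinuous at $x_*$ and directionally Lipschitzian there with respect to $v$, and that $f(x_k)\to f(x_*)$ along the subsequence. A companion result [11, Theorem 4.2] treats tangent directions. We follow the statements and numbering of the preprint [11]; the corresponding results in the journal version [12] are Theorems 3.1 and 3.2.

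Failed polls give $f^{\circ\circ}(x_*;v)\ge0$ at once, so the difficulty in (5) is the inequality $f^{\circ\circ}\le f^\uparrow$. The proofs known to us pass through the epigraph of $f$. They identify the epigraph of $f^\uparrow(x;\cdot)$ with a tangent cone, describe the interior of that cone, and use convexity to return to the derivatives. This is the route of Rockafellar [10] and Clarke [5, Section 2.9] for $\Omega=\mathbb R^n$, and of the appendix of [11] for general $\Omega$. The same tools are used in recent work on subderivatives at infinity [8].

We will prove the inequality directly. A step that nearly realizes $f^{\circ\circ}$ is cut into two halves. The definition of $f^\uparrow$ supplies an approximate midpoint and controls the first half, while $f^{\circ\circ}$ controls the second. Informally,

$$f^{\circ\circ}(x;v)\ \le\ \tfrac12 f^\uparrow(x;v)+\tfrac12 f^{\circ\circ}(x;v),$$

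and the last term can be cancelled when it is finite. The argument uses no epigraph, no convexity, no property of cones, and no outside result. It gives (5), under the remaining assumptions above, for every hypertangent refining direction, interior or not.

The device of following a well-chosen step by a step from a uniformly admissible family is Rockafellar's [9, 10]; see also [5, Section 2.4]. In those works it is part of the description of the interior of a tangent cone. Our contribution is to take both steps along the same $v$ and cancel, which makes that description unnecessary. We have not found this shortcut in the literature.

The second part of [11, 12], on step discontinuities, is not treated here. Audet, Bouchet, and Bourdin [1] gave a counterexample to its theorem and corollary, which does not affect (5). In [2] they add a covering step to the method and obtain $f(x_k)\to f(x_*)$ under suitable assumptions on $f$.

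Section 2 recalls the algorithm. Section 3 contains the complete proof of the main theorem and its extension to limits of refining directions. Section 4 illustrates the hypotheses, and Section 5 closes with some remarks. An appendix reconciles our definitions and hypotheses with those of [11]; the proofs of Section 3 do not depend on it.

## 2. Algorithmic framework

We work with the method of [11, Algorithm 2.1]. The function $\bar\rho:(0,+\infty)\to[0,+\infty)$ measures the decrease that a new iterate has to achieve.

**Algorithm 2.1 (Directional direct search).** Fix $x_0\in\Omega$ with $f(x_0)<+\infty$, and constants $\alpha_0>0$, $0<\beta_1\le\beta_2<1$, and $\gamma\ge1$. At iteration $k$, call a point $z$ *acceptable* if $z\in\Omega$ and $f(z)<f(x_k)-\bar\rho(\alpha_k)$.

1. **Search step.** Test finitely many points, possibly none. If one is acceptable, take it as $x_{k+1}$ and go to step 3.
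2. **Poll step.** Select a positive spanning set $D_k$ of nonzero vectors and test the points $x_k+\alpha_kd$, $d\in D_k$. Take the first acceptable one as $x_{k+1}$. If there is none, the poll is *unsuccessful* and $x_{k+1}=x_k$.
3. **Step size update.** Pick $\alpha_{k+1}\in[\beta_1\alpha_k,\beta_2\alpha_k]$ after an unsuccessful poll, and $\alpha_{k+1}\in[\alpha_k,\gamma\alpha_k]$ otherwise.

### 2.1. Behavior of the step size

The following condition is in force from now on.

**Assumption 2.1.** *If $\alpha_k\to0$ along an infinite set of polling iterations and $d_k\in D_k$, then along that set*

$$\alpha_k\|d_k\|\to0\qquad\text{and}\qquad \frac{\bar\rho(\alpha_k)}{\alpha_k\|d_k\|}\to0 .$$

Both variants studied in [11] satisfy it. In mesh adaptive direct search, $\bar\rho=0$ and the first limit is one of the requirements on the directions [11, Assumption 3.3]. In the sufficient decrease variant, $\|d_k\|=1$ and $\bar\rho(t)/t\to0$ as $t\downarrow0$.

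### 2.2. Refining subsequences and directions

The next two notions come from [3, 4].

**Definition 2.1.** *A subsequence $\{x_k\}_{k\in K}$ is refining if all its polls are unsuccessful and $\lim_{k\in K}\alpha_k=0$. Suppose that it converges to $x_*$. A vector $v$ is a refining direction for $x_*$ if $v=\lim_{k\in L}d_k/\|d_k\|$ for some infinite $L\subseteq K$ and some $d_k\in D_k$ with $x_k+\alpha_kd_k\in\Omega$.*

As in [11, Theorems 4.1 and 4.2], a convergent refining subsequence will be part of the hypotheses. Conditions for its existence can be found in [6, Chapter 7]. Since $f(x_k)\le f(x_0)$, the hypothesis $\lim_{k\in K}f(x_k)=f(x_*)$ made below forces $f(x_*)$ to be finite.

## 3. Results for directionally Lipschitzian functions

We begin with the key inequality. It requires no relation between $v$ and $\Omega$.

**Proposition 3.1.** *Let $x\in\Omega$ with $f(x)$ finite. If $f$ is lower semicontinuous at $x$ and directionally Lipschitzian at $x$ with respect to $v$, then $f^{\circ\circ}(x;v)\le f^\uparrow(x;v)$.*

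*Proof:* Put $c=f^{\circ\circ}(x;v)$ and suppose that $f^\uparrow(x;v)<c$. Then $c$ is finite, so there are real numbers $a>f^\uparrow(x;v)$ and $b>c$ with $a+b<2c$. By (3), there is an $\epsilon>0$ such that

$$f(y+tu)\le f(y)+bt \tag{6}$$

whenever $y$ and $y+tu$ lie in $\Omega$, $0<t<\epsilon$, and $\|y-x\|$, $|f(y)-f(x)|$, $\|u-v\|$ are all less than $\epsilon$.

Again by (3), choose $y_j\to_f x$, $t_j\downarrow0$, and $v_j\to v$ with

$$z_j=y_j+2t_jv_j\in\Omega\qquad\text{and}\qquad \frac{f(z_j)-f(y_j)}{2t_j}\to c .$$

Since $a>f^\uparrow(x;v)$, formula (2) provides, for all large $j$, a vector $u_j\in B(v;\epsilon/2)$ with

$$m_j=y_j+t_ju_j\in\Omega\qquad\text{and}\qquad f(m_j)\le f(y_j)+at_j. \tag{7}$$

We have $m_j\to x$, so (7) and lower semicontinuity give $f(m_j)\to f(x)$. Moreover,

$$z_j=m_j+t_j(2v_j-u_j)\qquad\text{and}\qquad\|(2v_j-u_j)-v\|\le2\|v_j-v\|+\epsilon/2 .$$

Hence (6) applies to the step from $m_j$ to $z_j$ for large $j$, and

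$$f(z_j)\ \le\ f(m_j)+bt_j\ \le\ f(y_j)+(a+b)t_j .$$

Subtracting $f(y_j)$, dividing by $t_j$, and passing to the limit yields $2c\le a+b$, a contradiction. ∎

The feasible set enters the main theorem through the following cone, defined as in [10, 11].

**Definition 3.1.** *For $x\in\Omega$, the hypertangent cone $H_\Omega(x)$ consists of the vectors $v$ such that $y+tv\in\Omega$ for all $y\in\Omega$ close enough to $x$ and all small enough $t>0$, with both thresholds depending only on $x$ and $v$.*

The next statement is [11, Theorem 4.1], with $H_\Omega(x_*)$ in place of its interior.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $\{x_k\}_{k\in K}$ be a refining subsequence with limit $x_*\in\Omega$. Suppose that $f$ is lower semicontinuous at $x_*$ and that $\lim_{k\in K}f(x_k)=f(x_*)$. If $v\in H_\Omega(x_*)$ is a refining direction for $x_*$ and $f$ is directionally Lipschitzian at $x_*$ with respect to $v$, then*

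$$f^\uparrow(x_*;v)=f^{\circ\circ}(x_*;v)=f_R^\circ(x_*;v)\ \ge\ 0 .$$

*Proof:* Take $L$ and $d_k$ as in Definition 2.1, and set $t_k=\alpha_k\|d_k\|$ and $v_k=d_k/\|d_k\|$. Along $L$ we have $x_k\to_f x_*$, $t_k\downarrow0$, and $v_k\to v$. The poll point $x_k+t_kv_k$ is feasible and was not acceptable, so

$$f^{\circ\circ}(x_*;v)\ \ge\ \limsup_{k\in L}\,q(x_k,t_k,v_k)\ \ge\ \lim_{k\in L}\frac{-\bar\rho(\alpha_k)}{t_k}\ =\ 0. \tag{8}$$

Because $v$ is hypertangent, $u=v$ is admissible in the infimum in (2) for all $y\in\Omega$ near $x_*$ and all small $t$. Taking $u=v$ in (2) and in (3) gives

$$f^\uparrow(x_*;v)\ \le\ f_R^\circ(x_*;v)\ \le\ f^{\circ\circ}(x_*;v).$$

By Proposition 3.1, both inequalities are equalities. ∎

The sign computation (8) is the one in [11], modelled on [4]. Proposition 3.1 takes the place of the appendix of [11].

We turn to directions that need be neither hypertangent nor refining.

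**Definition 3.2.** *For $x\in\Omega$, the tangent cone $T_\Omega(x)$ consists of the vectors $v$ with the following property: given $y_j\to x$ in $\Omega$ and $t_j\downarrow0$, one can find $u_j\to v$ with $y_j+t_ju_j\in\Omega$.*

Given a refining subsequence with limit $x_*$, write

$$R=\operatorname{cl}\{\lambda w:\ \lambda>0,\ w\text{ a refining direction for }x_*\}.$$

In particular, $R=\mathbb R^n$ when the refining directions are dense in the unit sphere.

**Theorem 3.2.** *Let Assumption 2.1 hold, and let $\{x_k\}_{k\in K}$ be a refining subsequence with limit $x_*\in\Omega$. Suppose that $f$ is lower semicontinuous at $x_*$ and that $\lim_{k\in K}f(x_k)=f(x_*)$. If $v\in R$ and $f$ is directionally Lipschitzian at $x_*$ with respect to $v$, then*

$$f^\uparrow(x_*;v)\ \ge\ f^{\circ\circ}(x_*;v)\ \ge\ 0 .$$

*If also $v\in T_\Omega(x_*)$, then $f^\uparrow(x_*;v)=f^{\circ\circ}(x_*;v)$.*

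*Proof:* The derivation of (8) is valid for any refining direction $w$. Since $q(y,t/\lambda,\lambda u)=\lambda q(y,t,u)$, it gives $f^{\circ\circ}(x_*;\lambda w)\ge0$ for all $\lambda>0$. The function $f^{\circ\circ}(x_*;\cdot)$ is upper semicontinuous, because an open neighborhood of a direction in (3) is also a neighborhood of every nearby direction. It is therefore nonnegative on $R$, and Proposition 3.1 completes the first assertion.

Now let $v\in T_\Omega(x_*)$ and fix $\epsilon>0$. Given $y_j\to_f x_*$ and $t_j\downarrow0$, take $u_j$ from Definition 3.2. For large $j$, the infimum in (2) at $(y_j,t_j)$ is at most $q(y_j,t_j,u_j)$, and the upper limit of these quotients is at most $f^{\circ\circ}(x_*;v)$. Hence $f^\uparrow(x_*;v)\le f^{\circ\circ}(x_*;v)$. ∎

Theorem 3.2 contains [11, Theorem 4.2]. There, $v\in T_\Omega(x_*)$ and the refining directions are assumed dense in $B(v;r)\cap\operatorname{int}H_\Omega(x_*)$ for some $r>0$. Two conventions are implicit in that statement. Density is meant up to positive scaling, since refining directions are unit vectors. Also, $\operatorname{int}H_\Omega(x_*)$ is nonempty, since [11] takes its closure to be $T_\Omega(x_*)$; Example 4.3 shows that this is necessary. The density assumption then puts $B(v;r)\cap\operatorname{int}H_\Omega(x_*)$ inside $R$. By Proposition A.1, $v$ is in the closure of that set, so $v\in R$. The further assumption in [11], that $f$ is directionally Lipschitzian with respect to the directions in that set, is not used.

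## 4. Illustrations

Proposition 3.1 uses the directional Lipschitz property to cancel, and lower semicontinuity to keep $f(m_j)$ close to $f(x)$. The first two examples show that neither can be omitted from Theorem 3.1. In all three examples the method starts at the origin, with no search step, $\bar\rho=0$, and $\alpha_k=2^{-k-1}$. Every poll fails, so $x_k=x_*=0$.

**Example 4.1.** Let $\Omega=[-1,1]^2$ and $f(\xi,\eta)=\xi+\sqrt{|\eta|}$, a continuous function. Poll along

$$D_k=\{\pm(c_k,\alpha_k),\ \pm(-\alpha_k,c_k)\},\qquad c_k=(1-\alpha_k^2)^{1/2}.$$

Each $d\in D_k$ is a unit vector whose second coordinate has modulus at least $\alpha_k$, so $f(\alpha_kd)\ge-\alpha_k+\alpha_k=0$. The direction $v=(-1,0)$ is refining and hypertangent, yet $f^\uparrow(0;v)\le f_R^\circ(0;v)=-1$. The hypothesis that fails is the directional Lipschitz property, as $q(0,t,(-1,\sqrt t))=-1+t^{-1/4}$.

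**Example 4.2.** Let $\Omega=[-1,1]$ and $D_k=\{\pm1\}$, and let $f$ be $0$ at rational points and $-1$ elsewhere. Then $y\to_f0$ forces $y$ to be eventually rational. Formulas (2) and (3) give $f^\uparrow(0;1)=-\infty$ and $f^{\circ\circ}(0;1)=0$. The hypothesis that fails is lower semicontinuity.

**Example 4.3.** Let $\Omega=[-1,1]\times\{0\}$, $f(\xi,\eta)=\xi$, and $D_k=\{(\pm1,\pm1)/\sqrt2\}$. No poll point is feasible, and the tangent direction $v=(-1,0)$ has $f^\uparrow(0;v)=-1$. Here $\operatorname{int}H_\Omega(0)$ is empty, so a density assumption on its subsets holds vacuously and cannot replace the condition $v\in R$.

## 5. Final remarks

The proof of Theorem 3.1 consists of the sign computation (8), two inequalities that follow from the definitions, and the midpoint argument. Constraints cause no extra work in that argument: the endpoints $y_j$ and $z_j$ are feasible by choice, and the midpoint $m_j$ is feasible by the definition of $f^\uparrow$. This is why no interiority assumption appears. The theorem thus also covers refining directions along an active bound, and refining directions within an affine feasible set.

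Section 3 makes no use of the dimension, and Proposition 3.1 holds with the same proof in any normed space. The continuity statement and the limit formula for $f^\uparrow(x;\cdot)$ in [11, Theorem A.1] are not needed for either convergence theorem, and we have not reproved them.

## Appendix A

**The epigraphical form of the derivatives.** The appendix of [11], following [10], defines the derivatives with the quotient $(f(y+tu)-\alpha)/t$, where $y\in\Omega$, $\alpha\ge f(y)$, and $(y,\alpha)\to(x,f(x))$. When $f$ is lower semicontinuous at $x$, this gives the same values as (2)–(4). Indeed, the choice $\alpha=f(y)$ shows that the values are at least those in (2)–(4). Conversely, $f(y)\le\alpha\to f(x)$ and lower semicontinuity force $y\to_f x$, and replacing $\alpha$ by $f(y)$ does not decrease the quotient.

**Approximation of tangent directions.** The next fact is classical [10]. It serves only to check that the hypotheses of [11, Theorem 4.2] imply those of Theorem 3.2. We include a proof for completeness.

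**Proposition A.1.** *Let $x\in\Omega$. If $\operatorname{int}H_\Omega(x)\ne\emptyset$, then $T_\Omega(x)\subseteq\operatorname{cl}(\operatorname{int}H_\Omega(x))$.*

*Proof:* Write $H=H_\Omega(x)$, and let $v\in T_\Omega(x)$ and $w\in\operatorname{int}H$. Choose $w_0,\dots,w_n\in H$ whose convex hull $W$ is a neighborhood of $w$. Then $y+tW\subseteq\Omega$ for all $y\in\Omega$ near $x$ and all small $t>0$. To see this, reach a point $y+t\sum_i\lambda_iw_i$ of $y+tW$ by the successive steps $t\lambda_iw_i$. Each step starts at a feasible point within $t\max_i\|w_i\|$ of $y$, and so ends at a feasible point.

If $v+w\notin H$, there are $y_j\to x$ in $\Omega$ and $t_j\downarrow0$ with $y_j+t_j(v+w)\notin\Omega$. Take $u_j\to v$ with $y_j+t_ju_j\in\Omega$. For large $j$ we have $w+v-u_j\in W$, whence

$$y_j+t_j(v+w)=(y_j+t_ju_j)+t_j(w+v-u_j)\in\Omega,$$

a contradiction. Thus the open set $v+\operatorname{int}H$ lies in $H$, and hence in $\operatorname{int}H$. As $H$ is a cone, $v+sw\in\operatorname{int}H$ for every $s>0$. Let $s\downarrow0$. ∎
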